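# SOLUTION SETS AND LIFTINGS OF POLYAK–ŁOJASIEWICZ FUNCTIONS WITH LIPSCHITZIAN GRADIENTS

Claude

*Autonomous unpublished manuscript*

We characterize, up to isometry, the sets of minimizers of those functions on Hilbert spaces which have a Lipschitzian gradient and satisfy the global Polyak–Łojasiewicz inequality. They are the nonempty closed sets $S$ for which some Lipschitzian map fixes the points of $S$ and halves the distance to $S$. A nonempty closed subset of $\mathbb{R}^n$ has this property if and only if it is linearly contractible. In that case $S\times\mathbb{R}$ is the set of minimizers of such a function of $2n+1$ variables, whereas our realization of $S$ itself uses infinitely many variables. We deduce that a function with a Lipschitzian gradient can be brought into this class by adding variables, without creating false solutions, if and only if it has quadratic growth and its set of minimizers is of the above kind.

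**Keywords:** Conditioning, error bound, lifting, linearly contractible set, Lyapunov function, nice behavior, Polyak–Łojasiewicz inequality, quadratic growth, retraction, well-behavior.

**AMS subject classification:** 90C26, 90C30, 54C15, 34D20

## 1 Introduction

In [14] Penot examined how growth of the derivative of a function forces growth of the function. In his terminology, a nicely behaved function (one whose critical sequences approach the set $S$ of minimizers) is metrically well-set (its minimizing sequences approach $S$). The converse fails for simple reasons: $x^2+6\sin^2x$ grows quadratically away from its minimizer, yet it has other local minimizers. This defect is superficial, since one can add a variable in such a way that these points cease to be critical. Two questions arise. Which obstructions to nice behavior survive the addition of variables? And what can the solution set of a nicely behaved problem look like?

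We answer both questions for the class $\mathcal P$ of functions on Hilbert spaces which have a Lipschitzian gradient and satisfy, for some $\mu>0$ and all $x$, the Polyak–Łojasiewicz inequality

$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-\inf f).\tag{1}$$

Since [15], these two assumptions have been the standard substitute for strong convexity (see [8]). Under them the gradient method converges linearly from any starting point, and the size of the gradient is a reliable stopping test.

What is known about solution sets depends strongly on smoothness. If (1) is understood in terms of limiting subgradients, every closed set occurs (Garrigos [7]). If $f$ is of class $C^2$ on $\mathbb{R}^n$, the solution set is a manifold (Rebjock and Boumal [16]). For $C^\infty$ functions on contractible manifolds, Boumal, Criscitiello and Rebjock [3] have identified the solution sets up to diffeomorphism: they are the contractible manifolds. Sontag [18] has extended their work to other gradient inequalities. For Kurdyka–Łojasiewicz functions, Cibotaru and Galaz-García [5] have found a necessary topological condition, the existence of a mapping cylinder neighborhood. We know of no earlier characterization for the class $\mathcal P$.

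For this class the answer is metric. Call *halving map* for a closed set $S$ a Lipschitzian map which fixes the points of $S$ and at least halves the distance to $S$. We prove that a nonempty closed subset of a Hilbert space is isometric to the solution set of a member of $\mathcal P$ if and only if it has a halving map (Theorem 8.1). For $S\subset\mathbb{R}^n$ this means exactly that, for some constant $C$, each ball of $S$ can be contracted within the concentric ball of $S$ which is $C$ times larger. Thus the von Koch curve and all compact contractible polyhedra occur, while a parabola does not. The function we construct is defined on an infinite dimensional space. If one accepts $S\times\mathbb{R}$ in place of $S$, then $2n+1$ variables suffice.

The answer to the first question follows (Theorem 8.4). A function $f$ with a Lipschitzian gradient extends to a member of $\mathcal P$ which has the same infimum and whose minimizers project to minimizers of $f$ if and only if $f$ has quadratic growth and its solution set has a halving map. On $\mathbb{R}^n$, it is enough to add $n+2$ variables. The critical points of $f$ outside its solution set play no role in this criterion. These are existence results: the constructions start from a halving map, so they do not provide a way of solving a given problem.

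Section 2 contains the easy necessary conditions, and section 3 their intrinsic form in finite dimensions. In section 4 we reduce the construction of a function to that of a vector field. The main difficulty is then to replace the iteration of a map by an autonomous flow. Section 5 does this with the help of a clock, following Branicky [4]. However, our clock must come to rest on the solution set and may stall nowhere else. Two such clocks are built in sections 6 and 7. The first one runs on a line; the usefulness of an extra one-dimensional factor is known in topology from Mather [12] and Miller [13]. The second one runs in a Hilbert ball and uses an idea of Benyamini, Lin and Sternfeld [2], [10]. The main theorems are proved in section 8, and section 9 is devoted to examples.

## 2 Polyak–Łojasiewicz functions and halving maps

All spaces are real Hilbert spaces. We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, and by $d_S$ the distance to a set $S$. We write $a\asymp b$ if $cb\le a\le Cb$ for some positive constants $c,C$. The set of differentiable functions on $X$ with a globally Lipschitzian gradient is denoted by $C^{1,1}(X)$.

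For a function $f$ we set $m_f:=\inf f$ and call $S_f:=f^{-1}(m_f)$ its *solution set*. We say that $f$ has *quadratic growth* if $S_f\ne\emptyset$ and $f-m_f\ge\gamma d_{S_f}^2$ for some $\gamma>0$. If $f$ is bounded below and $\nabla f$ is Lipschitzian with rate $L$, one has the classical estimates

$$f\big(x-L^{-1}\nabla f(x)\big)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L},\qquad f(x)-m_f\le \frac L2\, d_{S_f}(x)^2.\tag{2}$$

**Definition 2.1** *We denote by $\mathcal P(X)$ the set of bounded below $f\in C^{1,1}(X)$ which satisfy (1) for some $\mu>0$. If $L\ge\mu$ is a Lipschitz rate of $\nabla f$, we call $\kappa:=L/\mu$ a condition number of $f$.*

**Definition 2.2** *A halving map for a nonempty closed subset $S$ of $X$ is a Lipschitzian map $T:X\to X$ such that $T(s)=s$ for $s\in S$ and $d_S(T(x))\le\frac12d_S(x)$ for $x\in X$.*

The next result restates Polyak's convergence theorem [15]; compare [8] and [14, Lemma 7.11].

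**Proposition 2.3** *Any $f\in\mathcal P(X)$ has quadratic growth, and $S:=S_f$ has a halving map.*

PROOF. The map $G:=I-L^{-1}\nabla f$ is Lipschitzian and fixes the points of $S$. Let $x_j:=G^j(x)$ and $q:=(1-1/\kappa)^{1/2}$. By (1) and (2),

$$f(x_j)-m_f\le q^{2j}(f(x)-m_f),\qquad \|x_{j+1}-x_j\|^2\le \frac2L\,(f(x_j)-m_f).$$

Hence $(x_j)$ converges to a point of $S$. Since $(1-q)^{-1}\le2\kappa$, we get

$$d_S(x)\le2\kappa\big(2(f(x)-m_f)/L\big)^{1/2},$$

which is quadratic growth. Applying this inequality to $x_j$ and using (2), we obtain $d_S(x_j)\le2\kappa q^jd_S(x)$. Thus $G^j$ is a halving map for $j$ large. □

In view of (2), it follows that a function $f\in C^{1,1}(X)$ with $S_f\neq\emptyset$ belongs to $\mathcal P(X)$ if and only if

$$\|\nabla f\|\ge c\,d_{S_f}\quad\text{for some } c>0.\tag{3}$$

In the language of [14], the niceness index of $f$ grows at least linearly.

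**Lemma 2.4** *Let $S\subset X$ and $\Sigma\subset P$ be nonempty closed sets. Let $i:X\to P$ and $j:P\to X$ be nonexpansive maps such that $i(S)\subset\Sigma$, $j(\Sigma)\subset S$ and $j(i(s))=s$ for $s\in S$. If $T$ is a halving map for $\Sigma$, then $j\circ T\circ i$ is a halving map for $S$.*

PROOF. One has $d_S\circ j\le d_\Sigma$ and $d_\Sigma\circ i\le d_S$. □

The following terminology will shorten the verification of Lipschitz properties. Given a nonempty closed set $\Sigma\subset P$, we say that a locally Lipschitzian map $g$ on $P\setminus\Sigma$ is *of order $k$* if, for some $C$, one has $\|g\|\le Cd_\Sigma^k$ and the local Lipschitz rate of $g$ at each $p$ is at most $Cd_\Sigma(p)^{k-1}$. Orders add under products. A Lipschitzian function of a map of order $0$ is of order $0$. If $h$ is of order $1$ and $h\asymp d_\Sigma$, then $1/h$ is of order $-1$.

**Lemma 2.5** *A map of order $1$, extended by $0$ on $\Sigma$, is Lipschitzian on $P$. If $|F|\le Cd_\Sigma^2$ and $F$ has a gradient of order $1$ on $P\setminus\Sigma$, then $F\in C^{1,1}(P)$.*

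PROOF. If the segment $[p,q]$ misses $\Sigma$, we use the local rates. Otherwise $\|g(p)-g(q)\|\le C(d_\Sigma(p)+d_\Sigma(q))\le C\|p-q\|$. For the second assertion, note that $F$ has derivative $0$ at the points of $\Sigma$. □

## 3 Linearly contractible sets

**Definition 3.1** *A nonempty closed subset $S$ of $X$ is linearly contractible if there exists $C\geq1$ such that, for all $s\in S$ and $r>0$, the inclusion of $S\cap B(s,r)$ in $S\cap B(s,Cr)$ is homotopic to a constant map.*

This condition depends only on the metric space $S$. It is familiar in quantitative topology, as is its link with retractions (see Semmes [17]). We need the further fact that, in finite dimensions, these merely continuous homotopies yield a Lipschitzian map.

**Theorem 3.2** *For a nonempty closed subset $S$ of $X=\mathbb{R}^n$ the following assertions are equivalent:*

*(a) $S$ has a halving map;*

*(b) there exist $C>0$ and a continuous map $R:X\to S$ such that $\|R(x)-x\|\le Cd_S(x)$ for all $x$;*

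*(c) $S$ is linearly contractible.*

PROOF. (a)⇒(b). A halving map $T$ with rate $K$ satisfies $\|T(x)-x\|\le(K+1)d_S(x)$. Hence the iterates $T^j$ converge locally uniformly, and

$$\|T^j(x)-x\|\le2(K+1)\,d_S(x).\tag{4}$$

We take for $R$ their limit. Note that (4) holds in any Hilbert space.

(b)⇒(c). Use the homotopy $(t,x)\mapsto R((1-t)x+ts)$.

For the reverse implications we need a Whitney covering. Choose a maximal family of points $x_i\notin S$ such that the balls $B(x_i,r_i/10)$, with $r_i:=d_S(x_i)$, are pairwise disjoint, and index it by integers. The balls $B(x_i,r_i/4)$ cover $X\setminus S$. For $x\in B_i:=B(x_i,r_i/2)$ one has $\frac23d_S(x)\le r_i\le2d_S(x)$. By comparison of volumes, the family $(B_i)$ is locally finite in $X\setminus S$ and has multiplicity at most some $N=N(n)$. Let $\chi_i:X\to[0,1]$ be Lipschitzian with rate $4/r_i$, equal to $1$ on $B(x_i,r_i/4)$ and to $0$ outside $B_i$.

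(c)⇒(b). The functions $\chi_i/\sum_j\chi_j$ define a continuous map from $X\setminus S$ into the nerve of $(B_i)$, a complex of dimension less than $N$. Send the vertex $i$ to a point $s_i\in S$ nearest to $x_i$. When $B_i$ meets $B_j$, one has $r_j\le3r_i$ and $\|s_i-s_j\|\le6r_i$.

Suppose this map has been extended to the $k$-skeleton so that each simplex goes into $S\cap B(s_i,C_kr_i)$ for each of its vertices $i$. The boundary of a $(k+1)$-simplex with vertex $i$ then goes into $S\cap B(s_i,(3C_k+6)r_i)$, and (c) provides an extension with a new constant $C_{k+1}$. After at most $N$ steps we get, by composition, a continuous map $R:X\setminus S\to S$ satisfying the estimate in (b). It extends continuously by the identity on $S$.

(b)⇒(a). Let $A:=2(C+2)^N$ and $\eta:=1/(2A)$. We claim that there exist maps $R_i:X\to X$ *with a common Lipschitz rate* such that

$$d_S(R_i(y))\le\eta r_i,\qquad\|R_i(y)-y\|\le Cd_S(y)+\eta r_i\qquad\text{for }y\in B(x_i,Ar_i).\tag{5}$$

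Each set $S_i:=(S-x_i)/r_i$ has a retraction $Q_i$ as in (b), with the same $C$, and $d_{S_i}(0)=1$. Let $\varepsilon:=\eta/(C+2)$ and $A':=A+C(A+1)+1$. By Ascoli's theorem there is a finite set $I_0$ of indices such that each $d_{S_i}$ is within $\varepsilon$ of some $d_{S_l}$, $l\in I_0$, on $B(0,A')$. For $l\in I_0$ choose a Lipschitzian map $\widetilde Q_l$ on $X$ which is within $\varepsilon$ of $Q_l$ on $B(0,A)$. It sends $B(0,A)$ into $B(0,A')$. For $i,l$ as above and $y\in B(0,A)$ we thus have

$$d_{S_i}(\widetilde Q_l(y))\le2\varepsilon,\qquad \|\widetilde Q_l(y)-y\|\le Cd_{S_i}(y)+(C+1)\varepsilon .$$

Scaling back gives (5). The rates are bounded because $I_0$ is finite.

Given $x\notin S$, let $\delta:=d_S(x)$ and let $i_1<\dots<i_k$ be the indices for which $x\in B_i$. Set

$$y_0:=x,\qquad y_l:=y_{l-1}+\chi_{i_l}(x)\big(R_{i_l}(y_{l-1})-y_{l-1}\big),\qquad T(x):=y_k .$$

By induction, (5) applies at each step and $\delta+\|y_l-x\|\le(C+2)^l\delta$. Indeed, this bound ensures that $y_l\in B(x_i,Ar_i)$ whenever $x\in B_i$.

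At one of the steps we have $\chi_{i_l}(x)=1$, hence $d_S(y_l)\le2\eta\delta$. Each later step changes a distance $d$ into at most $(C+1)d+2\eta\delta$. Therefore $d_S(T(x))\le2(C+2)^N\eta\delta=\delta/2$.

Near $x$, the map $T$ is given by the same $k\le N$ steps. Each of them has a bounded local Lipschitz rate in $(x,y)$, since $\chi_i$ has rate $4/r_i$ and $\|R_i(y)-y\|/r_i$ is bounded at the points considered. Thus $T-I$ is of order $1$. By Lemma 2.5, $T$ extended by the identity on $S$ is a halving map. □

## 4 From flows to functions

We use the regularization of Lasry and Lions [9] (see also [1]). If $g$ is Lipschitzian with rate $\Lambda$ on a Hilbert space and $\varepsilon>0$, the function

$$g_\varepsilon(p):=\sup_b\inf_a\Big(g(p+a+b)+\frac{\|a\|^2}{4\varepsilon}-\frac{\|b\|^2}{2\varepsilon}\Big)\tag{6}$$

is differentiable and its gradient is Lipschitzian with rate $1/\varepsilon$. One checks directly that $g_\varepsilon$ has rate $\Lambda$, that $|g_\varepsilon-g|\le\varepsilon\Lambda^2$, and that one may impose $\|a\|\le4\varepsilon\Lambda$ and $\|b\|\le2\varepsilon\Lambda$ in (6).

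**Definition 4.1** *A stabilizing field for a nonempty closed set $\Sigma\subset P$ is a Lipschitzian map $V:P\to P$, null on $\Sigma$, whose flow $(\Phi_t)$ satisfies $d_\Sigma\circ\Phi_\tau\le\frac12d_\Sigma$ for some $\tau>0$.*

The following result is a converse Lyapunov theorem in the tradition of [19] and [11]. We give a proof because we need a globally Lipschitzian gradient and constants which do not depend on the dimension.

**Theorem 4.2** *A nonempty closed set $\Sigma\subset P$ is the solution set of some $H\in\mathcal P(P)$ if and only if it has a stabilizing field. A condition number of $H$ can be bounded in terms of $\tau$ and of the rate of the field.*

PROOF. Write $d:=d_\Sigma$. If $H$ is given, $H-m_H\asymp d^2$ decays exponentially along the flow of $-\nabla H$, so that this field is stabilizing.

Conversely, let $V$ be a stabilizing field with rate $K$, and let

$$g(p):=\int_0^\tau d(\Phi_t(p))\,dt .$$

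Each $\Phi_t$ fixes the points of $\Sigma$ and has rate $e^{K|t|}$. Hence $g$ is Lipschitzian, with some rate $\Lambda$, and $g\asymp d$. Its directional derivative in the direction of the field is

$$g'(p;V(p))=d(\Phi_\tau(p))-d(p)\le-\tfrac12d(p).$$

Fix $p$ and let $v:=V(p)$. At each $y\in B(p,7\varepsilon\Lambda)$ the upper derivative of $g$ in the direction $v$ is at most $C_1\varepsilon-\frac12d(p)$, where $C_1:=7\Lambda(\Lambda K+\frac12)$. Thus, for small $t>0$,

$$g(y+tv)\le g(y)+t\big(C_1\varepsilon-\tfrac12d(p)\big)\qquad\text{for all }y\in B(p,6\varepsilon\Lambda).$$

Inserting this inequality in (6), we obtain

$$\langle\nabla g_\varepsilon(p),V(p)\rangle\le C_1\varepsilon-\tfrac12d(p).\tag{7}$$

Let $\psi$ be a smooth function on $\mathbb{R}$, equal to $0$ on $]-\infty,\frac12]$ and to $1$ on $[3,\infty[$, with $\psi'>0$ in between. Fix $\varepsilon>0$ with $4\varepsilon\Lambda^2\le1$ and $16C_1\Lambda\varepsilon\le1$, and set

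$$H:=\sum_{k\in\mathbb{Z}}4^k\,\psi\big(2^{-k}g_{2^k\varepsilon}\big).\tag{8}$$

The argument of $\psi$ differs from $2^{-k}g$ by at most $1/4$. Hence the $k$-th term vanishes where $g\le2^{k-2}$ and equals $4^k$ where $g\ge2^{k+2}$. It follows that $H\asymp d^2$.

Near a point $p\notin\Sigma$, only the terms with $g(p)/4\le2^k\le4g(p)$ can be nonconstant. There are at most five of them. Their gradients are bounded by a constant times $2^k$ and have a Lipschitz rate independent of $k$. Thus $\nabla H$ is of order $1$, and $H\in C^{1,1}(P)$.

For these indices $2^k\le4\Lambda d(p)$, so that (7) gives $\langle\nabla g_{2^k\varepsilon}(p),V(p)\rangle\le-d(p)/4$. For the index with $2^k\le g(p)<2^{k+1}$, the argument of $\psi$ lies in $[\frac34,\frac94]$, where $\psi'$ has a positive minimum. Therefore $\langle\nabla H,V\rangle\le-cd^2$ for some $c>0$. Since $\|V\|\le Kd$, inequality (3) holds for $H$. □

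Taking $g:=d_\Sigma$ in (8) and disregarding the field, we obtain a regularized distance.

**Corollary 4.3** *For any nonempty closed set $\Sigma\subset P$ there exists a function $h\asymp d_\Sigma$ such that $h^2\in C^{1,1}(P)$, with absolute constants.*

For any function $h$ with these two properties, the relation $\nabla h=\nabla(h^2)/(2h)$ shows that $h$ is of order $1$ and that $\nabla h$ is of order $0$.

## 5 Iteration of a map by two vector fields

In sections 5 to 7, $S\subset X$ is a nonempty closed set with a halving map $T$ of rate $K$. All constants depend only on $K$.

As in [4], we use two copies of the variable and update them in turn. For $p=(x,u)\in X\times X$ set

$$D:=\{(s,s):s\in S\},\qquad\rho(p):=\inf_{s\in S}\max(\|x-s\|,\|u-s\|).$$

The function $\rho$ is Lipschitzian and $\rho\asymp d_D$. Given an integer $j\geq1$, consider the fields

$$V_1(x,u):=(T^j(u)-x,\,0),\qquad V_2(x,u):=(0,\,x-u).$$

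They are Lipschitzian and null on $D$. Let $C_0:=2K+3$. It is essential for what follows that $C_0$ does not depend on $j$.

**Lemma 5.1** *(a) Along a forward orbit of $V_1$, $\rho$ is multiplied by at most $C_0$. Along a forward orbit of $V_2$, $\rho$ does not increase.*

*(b) For each $\varepsilon>0$ there exist $j$ and $M>0$ such that following $V_1$ for a time at least $M$, and then $V_2$ for a time at least $M$, multiplies $\rho$ by at most $\varepsilon$.*

PROOF. By (4), $\|T^j(u)-s\|\le C_0\|u-s\|$ for all $s\in S$. Under $V_1$, $u$ is fixed and $x$ moves on the segment $[x,T^j(u)]$. Under $V_2$, $x$ is fixed and $u$ moves on $[u,x]$. Assertion (a) follows from the convexity of balls.

Let $\rho_0:=\rho(x,u)$, and let $(x_1,u)$ and $(x_1,u_1)$ be the points reached after the two moves in (b). Then

$$d_S(x_1)\le\big(2^{-j}+(1+C_0)e^{-M}\big)\rho_0,\qquad\|u_1-x_1\|\le(1+C_0)e^{-M}\rho_0 .$$

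Since $\rho(x_1,u_1)\le d_S(x_1)+\|u_1-x_1\|$, assertion (b) follows. □

We call a pair of moves as in (b) a *cycle*.

## 6 A clock on a line

Our first clock is a real variable $\theta$ which moves with speed $\rho$. As it slows down, the cycles have to be triggered by finer and finer graduations of the line.

**Proposition 6.1** *The set $D\times\mathbb{R}$ has a stabilizing field in $X\times X\times\mathbb{R}$.*

PROOF. Fix an integer $b\ge2C_0$, let $r_k:=b^{-k}$ for $k\in\mathbb{Z}$, and take $j,M$ as in Lemma 5.1 for $\varepsilon:=b^{-2}$. Let $J:=[b^{-1},b^{-1}+b^{-5}]$. Call *windows of rank $k$* the intervals $r_k(i+J)$, $i\in\mathbb{Z}$. For $l=1,2,3$ the set $b^l(\mathbb{Z}+J)$ is contained in $\mathbb{Z}+[0,b^{-2}]$, which misses $\mathbb{Z}+J$. Hence *distinct windows whose ranks differ by at most $3$ are disjoint.*

Let $a_1,a_2\ge0$ be Lipschitzian functions of period $1$, with integral $M$ over a period, supported modulo $1$ in the first and second halves of $J$ respectively. Let $\chi:\mathbb{R}\to[0,1]$ be Lipschitzian, equal to $1$ on $[2b^{-3},b/2]$ and to $0$ outside $]b^{-3},b[$. Set

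$$W(p,\theta):=\sum_{k\in\mathbb{Z}}\frac1{r_k}\,\chi\Big(\frac{\rho(p)}{r_k}\Big)\Big(a_1\Big(\frac\theta{r_k}\Big)V_1(p)+a_2\Big(\frac\theta{r_k}\Big)V_2(p)\Big),$$

$$V(p,\theta):=\rho(p)\,\big(W(p,\theta),1\big).$$

The $k$-th term of $W$ vanishes unless $r_{k+3}<\rho(p)<r_{k-1}$. Therefore $W$ is of order $0$ with respect to $D\times\mathbb{R}$, and $V$ is Lipschitzian by Lemma 2.5.

Consider a trajectory starting outside $D\times\mathbb{R}$. It never reaches this set, so that $\theta$ increases strictly from $\theta_0$ to some limit $\theta_\infty\le\infty$. We take $\theta\in[\theta_0,\theta_\infty[$ as a parameter. Then $dp/d\theta=W(p,\theta)$.

Say that $\theta$ is *$k$-free* if it is not interior to a window of rank $k-2$, $k-1$ or $k$. For such $\theta$, the field $W(\cdot,\theta)$ vanishes on $\{\rho=r_k\}$. By uniqueness of solutions, *the sign of $\rho-r_k$ is constant on any interval of $k$-free values.*

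*Step 1. If $\rho\le r_k$ at the beginning of a window of rank $k$, then $\rho\le r_{k-1}$ in this window, and $\rho\le r_{k+2}$ at its end, if the end is reached.*

All values in the window are $(k-1)$-free and $(k+3)$-free. If $\rho\le r_{k+3}$ at the beginning, this remains true throughout. Otherwise $r_{k+3}<\rho<r_{k-1}$ throughout, and only the $k$-th term of $W$ acts. Then $p$ follows an orbit of $V_1$ and next an orbit of $V_2$, so that $\rho\le C_0r_k\le br_k/2$.

If $\rho\ge2r_{k+3}$ in the whole window, the factor $\chi$ equals $1$ and a cycle is performed, so the final value of $\rho$ is at most $b^{-2}r_k$. If $\rho<2r_{k+3}$ at some moment, the final value is at most $2C_0r_{k+3}\le r_{k+2}$, by Lemma 5.1(a).

*Step 2. If $\theta_1$ is $k$-free and $\rho\le r_k$ at $\theta_1$, then $\rho\le r_{k-3}$ ever after, and $\theta_\infty\le\theta_1+4r_k$.*

The level $r_k$ can be crossed only in the windows of ranks $k-2$, $k-1$, $k$, which are pairwise disjoint. Applying Step 1 to them successively, we see that $\rho\le r_k$ at all later $k$-free values, and that $\rho\le r_{k-3}$ at all later values.

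Suppose $\theta_\infty>\theta_1+4r_k$. The interval $[\theta_1,\theta_1+2r_k]$ contains a window of rank $k$. Its end $\theta_2$ is $(k+2)$-free, and $\rho\le r_{k+2}$ there. Repeating the argument, we get an increasing sequence $(\theta_i)$, bounded by $\theta_1+4r_k$, along which $\rho\to0$. This contradicts the positivity of $\rho$ at its limit.

*Step 3.* Let $\rho_0\in\,]r_{k+1},r_k]$ be the initial value of $\rho$. If $\theta_0$ is not $k$-free, it lies in a window of some rank $l\in\{k-2,k-1,k\}$, and then it is $(l-1)$-free. In all cases Step 2 applies at $\theta_0$ with an index between $k-3$ and $k$. Returning to the time $t$, we get

$$\sup_{t\ge0}\rho(p(t))\le b^7\rho_0,\qquad\int_0^\infty\rho(p(t))\,dt=\theta_\infty-\theta_0\le4b^4\rho_0 .$$

The first estimate also gives $\rho(p(t))\le b^7\rho(p(s))$ for $s\le t$. Integrating over $s\in[0,t]$, we obtain $t\rho(p(t))\le4b^{11}\rho_0$. Hence $V$ is stabilizing. □

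## 7 A clock in a Hilbert ball

To dispense with the line we need a clock which never stops although it is confined to a ball. Brouwer's theorem forbids this in finite dimensions. The set $\Delta$ below, and the idea of a Lipschitzian map without approximate fixed points on it, come from [2] and [10]. We give explicit formulas.

Let $(e_n)_{n\ge0}$ be the canonical basis of $\ell_2$. Let $e:\mathbb{R}_+\to\ell_2$ be the curve which is affine on each $[n,n+1]$ and satisfies $e(n)=e_n$. Set

$$\Delta:=\{\lambda e(\sigma):0\le\lambda\le1,\ \sigma\ge0\}.$$

The difference of two points of $\Delta$ has at most four nonzero coordinates. Computing with the $\ell_1$ norm, one finds

$$\|\lambda e(\sigma)-\lambda'e(\sigma')\|\asymp|\lambda-\lambda'|+\min(\lambda,\lambda')\min(1,|\sigma-\sigma'|).\tag{9}$$

**Lemma 7.1** *There exist Lipschitzian maps $\Gamma:\ell_2\to\Delta$ and $\Psi:\Delta\to\mathbb{R}^2$, with $|\Psi|\le1$, and constants $\delta_0,C>0$ such that*

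*(a) $\|\Gamma(\zeta)-\zeta\|\ge\delta_0$ for all $\zeta\in\ell_2$;*

*(b) $\operatorname{diam}c\le C(\operatorname{diam}\Psi\circ c)^{1/2}$ for every continuous path $c$ in $\Delta$.*

PROOF. Define $g:\Delta\to\Delta$ by $g(\lambda e(\sigma)):=\tilde\lambda e(\tilde\sigma)$, where

$$\tilde\lambda:=1-\min\big(1,(\sigma-1)_+\big)\,\big(1-|3\lambda-1|\big)_+,\qquad
\tilde\sigma:=\begin{cases}0&\text{if }\lambda\le\frac13,\\ \big(\sigma-2+(9\lambda-6)_+\big)_+&\text{if }\lambda>\frac13.\end{cases}$$

For $\lambda=1/3$ the two formulas give the same point: $\tilde\lambda=0$ if $\sigma\ge2$, and both values of $\tilde\sigma$ are $0$ if $\sigma\le2$. For $\lambda\le1/3$ the image is $(1-3\lambda\min(1,(\sigma-1)_+))e_0$. By (9), $g$ is Lipschitzian on each of the parts $\{\lambda\le1/3\}$ and $\{\lambda\ge1/3\}$. Passing through a point with $\lambda=1/3$, we see that it is Lipschitzian on $\Delta$.

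The map $g$ has no fixed point. Indeed, $g(0)=e_0$. If $0<\lambda\le2/3$, the equality $\tilde\sigma=\sigma$ forces $\sigma=0$, and then $\tilde\lambda=1$. If $\lambda>2/3$, the equality $\tilde\lambda=\lambda$ forces $\lambda=1$, and then $\tilde\sigma=\sigma+1$.

Thus $\|g(\zeta)-\zeta\|$ has a positive minimum on the compact set $\{\sigma\le3\}$. For $\sigma\ge3$ we have $\tilde\lambda=\min(1,|3\lambda-1|)$. This is close to $\lambda$ only when $\lambda$ is close to $\frac14$, $\frac12$ or $1$, and then $|\tilde\sigma-\sigma|\ge\frac12$. Hence $\inf_\Delta\|g(\zeta)-\zeta\|>0$.

For $\zeta\in\ell_2$ set $\hat\zeta_n:=(\zeta_n-\sup_{|i-n|\ge2}|\zeta_i|)_+$. The sequence $\hat\zeta$ is supported by at most two consecutive indices. Hence $\Pi(\zeta):=\hat\zeta/\max(1,\sum_n\hat\zeta_n)$ defines a Lipschitzian retraction of $\ell_2$ onto $\Delta$. Let $\Gamma:=g\circ\Pi$. For $c:=\Gamma(\zeta)$ we have $g(c)-c=\Gamma(c)-\Gamma(\zeta)$. Since $\Gamma$ is Lipschitzian, (a) follows.

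Finally let $\Psi(\lambda e(\sigma)):=\lambda(\cos\sigma,\sin\sigma)$, which is Lipschitzian by (9). As $\Delta$ is bounded, it suffices to prove (b) when $\alpha:=\operatorname{diam}\Psi\circ c$ is small. Along $c$, $\lambda$ varies by at most $\alpha$. If $\lambda\le\sqrt\alpha$ somewhere, (b) is clear. Otherwise $\sigma$ is continuous along $c$ and $(\cos\sigma,\sin\sigma)$ varies by at most $2\sqrt\alpha$. Then $\sigma$ varies by at most $4\sqrt\alpha$, and (9) gives (b). □

Let $Y:=\ell_2\times\mathbb{R}^2$.

**Lemma 7.2** *There exist $\tau\ge1$ and Lipschitzian maps $G:Y\to B(0,2)$ and $\varphi:Y\to[-1,1]$, null for $\|\omega\|\ge4$, with the following property. For each solution of*

$$\omega'=G(\omega)-\omega\tag{10}$$

*with $\|\omega(0)\|\le3$, the function $\varphi\circ\omega$ decreases monotonically from $1$ to $-1$ on some subinterval of $[0,\tau]$.*

PROOF. The ball $B(0,3)$ is forward invariant. So we may ignore the condition on supports, which is achieved afterwards by a cutoff outside this ball. All constants below are independent of the solution.

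For $\omega=(\zeta,v)$ let $G(\omega):=(\Gamma(\zeta),\Psi(\Gamma(\zeta)))$. Along a solution let $c(t):=\Gamma(\zeta(t))$. Since $\zeta'=c-\zeta$, for any $\tau_0>0$ we have

$$\delta_0\le\|\zeta(\tau_0)-c(\tau_0)\|\le4e^{-\tau_0}+\operatorname{diam}c([0,\tau_0]).$$

Fix $\tau_0$ with $4e^{-\tau_0}\le\delta_0/2$. By Lemma 7.1(b), the diameter of the path $\Psi\circ c=v+v'$ on $[0,\tau_0]$ has a positive lower bound. This diameter is at most $(\tau_0+2)\max|v'|$. Hence there is a constant $\delta>0$ such that $|v'(t_0)|\ge\delta$ for some $t_0\in[0,\tau_0]$. As $\|\omega'\|\le5$, the function $v'$ is Lipschitzian with a fixed rate. So there is a constant $\beta>0$ such that $|v'-v'(t_0)|\le\delta/8$ on $[t_0,t_0+\beta]$.

Let $N:=16\pi/(\delta\beta)$ and $\Theta(v):=v_1+N^{-1}\sin(Nv_2)$, so that

$$(\Theta\circ v)'=v_1'+v_2'\cos(Nv_2).$$

We claim that $|(\Theta\circ v)'|\ge\delta/2$ at some $t_1\in[t_0,t_0+\beta]$. If $|v_2'(t_0)|\le\delta/4$, we take $t_1:=t_0$. Otherwise $|v_2'|\ge\delta/8$ on this interval, so that $\cos(Nv_2)$ takes both values $\pm1$ on it. For one of them,

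$$|(\Theta\circ v)'|\ge|v_1'(t_0)|+|v_2'(t_0)|-\delta/4\ge\delta/2.$$

The function $(\Theta\circ v)'$ also has a fixed Lipschitz rate. Hence its absolute value remains at least $\delta/4$ on an interval $[t_1,t_1+\beta']$ of fixed length. For $N':=16\pi/(\delta\beta')$, the function $N'\Theta\circ v$ varies monotonically by at least $4\pi$ on this interval. We take $\varphi(\zeta,v):=\sin(N'\Theta(v))$ and $\tau:=1+\tau_0+\beta+\beta'$. □

**Proposition 7.3** *The set $\Sigma:=D\times\{0\}$ has a stabilizing field in $X\times X\times Y$.*

PROOF. Let $a_1:=(2\varphi-1)_+$ and $a_2:=(-2\varphi-1)_+$. The ball $B(0,4)$ is forward invariant under (10), and along the solutions in this ball $\varphi\circ\omega$ has an absolute Lipschitz rate. This gives two absolute constants $n_0$ and $c_1>0$. First, any time interval of length at most $\tau$ can be cut into $n_0$ subintervals on each of which $a_1\circ\omega$ or $a_2\circ\omega$ vanishes identically. Second, while $\varphi\circ\omega$ decreases from $1$ to $-1$, the integrals of $a_1\circ\omega$ and $a_2\circ\omega$ are at least $c_1$.

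Take $j,M$ as in Lemma 5.1 for $\varepsilon:=\frac12C_0^{-2n_0}$, and couple (10) with

$$p'=W(p,\omega):=\frac M{c_1}\big(a_1(\omega)V_1(p)+a_2(\omega)V_2(p)\big).$$

Suppose $\|\omega(0)\|\le4$. Over any interval of length at most $\tau$, $\rho$ is multiplied by at most $C_0^{n_0}$. For $t\ge1$ we have $\|\omega(t)\|\le2+2e^{-t}\le3$. From then on each interval of length $\tau$ contains a cycle, so that over this interval $\rho$ is multiplied by at most $C_0^{2n_0}\varepsilon=\frac12$. Hence, for some constants $C,c>0$,

$$\rho(p(t))\le Ce^{-ct}\rho(p(0)).\tag{11}$$

We now shrink the clock as $p$ approaches $D$. Let $h\asymp\rho$ be given by Corollary 4.3 for the set $D$, and let $z:=h(p)\omega$. For $p\notin D$ the system becomes

$$p'=W\Big(p,\frac zh\Big),\qquad z'=-z+h\,G\Big(\frac zh\Big)+\Big\langle\nabla h,W\Big(p,\frac zh\Big)\Big\rangle\frac zh .$$

Where $\|z\|\ge4h(p)$ the right-hand side is $(0,-z)$, and we define it by this formula for $p\in D$ as well. In the region $\|z\|<5h(p)$ we have $h\asymp d_\Sigma$, and $z/h$ and $\nabla h$ satisfy the estimates of order $0$. Hence the field differs from $(0,-z)$ by a map of order $1$. It is therefore Lipschitzian and null on $\Sigma$.

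As long as $\|z\|>4h(p)$, the point $p$ is at rest and $d_\Sigma\asymp\|z\|$ decays like $e^{-t}$. Once $\|z\|\le4h(p)$, this inequality persists, $d_\Sigma\asymp\rho$, and (11) applies. Thus $d_\Sigma$ decays exponentially along all trajectories, with uniform constants. □

## 8 Characterization of solution sets and liftings

**Theorem 8.1** *For a nonempty closed subset $S$ of a Hilbert space $X$ the following assertions are equivalent:*

*(a) $S$ has a halving map;*

*(b) $S\times\{0\}\times\mathbb{R}$ is the solution set of some $F\in\mathcal P(X\times X\times\mathbb{R})$;*

*(c) $S\times\{0\}\times\{0\}$ is the solution set of some $F\in\mathcal P(X\times X\times\ell_2)$;*

*(d) $S$ is isometric to the solution set of some $F\in\mathcal P(P)$, for some Hilbert space $P$.*

*When $X=\mathbb{R}^n$ they are also equivalent to:*

*(e) $S$ is linearly contractible.*

*In (b) and (c), a condition number of $F$ can be bounded in terms of the rate of a halving map alone.*

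PROOF. (a)⇒(b) and (a)⇒(c). Apply Theorem 4.2 to the fields of Propositions 6.1 and 7.3. Then make the linear change of variables $(x,u)\mapsto(x,u-x)$, which sends $D$ onto $S\times\{0\}$, and identify $Y$ with $\ell_2$. All constants involved depend only on $K$.

(b)⇒(a). Use Proposition 2.3 and Lemma 2.4, with $i(x):=(x,0,0)$ and $j$ the first projection.

(c)⇒(d) is obvious.

(d)⇒(a). An isometry between subsets of Hilbert spaces extends to an affine isometry between their closed affine hulls. Composing this extension and its inverse with the orthogonal projections onto these hulls, we get maps $i$ and $j$ as in Lemma 2.4. We conclude by Proposition 2.3.

The equivalence with (e) is Theorem 3.2. □

We turn to the first question of the introduction.

**Definition 8.2** *A lifting of a bounded below function $f:X\to\mathbb{R}$ is a function $F:X\times Z\to\mathbb{R}$, where $Z$ is a Hilbert space, such that*

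$$F(\cdot,0)=f,\qquad m_F=m_f,\qquad S_F\subset S_f\times Z .$$

If $F\in\mathcal P(X\times Z)$ is a lifting of $f$, the gradient method applied to $F$ converges linearly from any point, and the first component of its limit minimizes $f$.

**Lemma 8.3** *Let $f\in C^{1,1}(X)$ have quadratic growth and let $E$ be a closed linear subspace of a Hilbert space $Z_0$. Suppose $\Sigma:=S_f\times E$ is the solution set of some $F_0\in\mathcal P(X\times Z_0)$. Then $f$ has a lifting $F\in\mathcal P(X\times Z_0\times\mathbb{R})$ with $S_F=\Sigma\times\{0\}$.*

PROOF. We may assume $m_f=m_{F_0}=0$. For $q=(x,z)$ let $\tilde f(q):=f(x)+d_E(z)^2$. Both $\tilde f$ and $F_0$ are of class $C^{1,1}$ and comparable to $d_\Sigma^2$. After multiplying $F_0$ by a positive constant we may suppose $F_0\le\tilde f/2$. Then $h:=(\tilde f-F_0)^{1/2}$ satisfies $h\asymp d_\Sigma$ and $h^2\in C^{1,1}$.

Let $\nu$ be a smooth function on $\mathbb{R}$ with $\nu'>0$, $\nu(0)=1$ and $\nu(t)=t$ for $|t|\ge2$. For $w\in\mathbb{R}$ set

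$$\xi(q,w):=h(q)\,\nu\big(w/h(q)\big),\qquad F(q,w):=F_0(q)+\xi(q,w)^2,$$

with $\xi(q,w):=w$ when $h(q)=0$. Then $F(q,0)=\tilde f(q)$, and $F\geq0$ vanishes exactly on $\Sigma\times\{0\}$. So $F$ is a lifting of $f$.

We have $\xi=w$ where $|w|\ge2h(q)$. For $h(q)>0$ and $t:=w/h(q)$,

$$\partial_w\xi=\nu'(t),\qquad\nabla_q\xi=(\nu(t)-t\nu'(t))\nabla h(q).$$

In the region $|w|<3h(q)$, the function $h$ is comparable to the distance to $\Sigma\times\{0\}$. Hence, with respect to this set, $\nabla\xi$ is of order $0$ and $\xi$ is of order $1$. Lemma 2.5 shows that $F$ is of class $C^{1,1}$.

Finally, $\partial_wF=2\xi\,\partial_w\xi$ and $\nabla_qF=\nabla F_0+2\xi\nabla_q\xi$, where $\partial_w\xi$ has a positive lower bound and $\nabla_q\xi$ is bounded. Thus $|\xi|+\|\nabla F_0\|\le C\|\nabla F\|$, and inequality (1) for $F_0$ yields (1) for $F$. □

**Theorem 8.4** *For a bounded below function $f\in C^{1,1}(X)$ on a Hilbert space $X$ the following assertions are equivalent:*

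*(a) $f$ has a lifting in $\mathcal P(X\times Z)$ for some Hilbert space $Z$;*

*(b) $f$ has quadratic growth and $S_f$ has a halving map;*

*(c) $f$ has a lifting in $\mathcal P(X\times Z)$, with $Z=X\times\mathbb{R}^2$, whose solution set is the product of $S_f$ with a line;*

*(d) $f$ has a lifting in $\mathcal P(X\times Z)$, with $Z=X\times\ell_2$, whose solution set is $S_f\times\{0\}$.*

*When $X=\mathbb{R}^n$, they hold if and only if $f$ has quadratic growth and $S_f$ is linearly contractible.*

PROOF. Let $F$ be as in (a). Then $S_f\times\{0\}\subset S_F\subset S_f\times Z$. By Proposition 2.3, $S_F$ is nonempty, and for some $\gamma>0$

$$f(x)-m_f=F(x,0)-m_F\ge\gamma\,d_{S_F}(x,0)^2\ge\gamma\,d_{S_f}(x)^2 .$$

The same proposition and Lemma 2.4 provide a halving map for $S_f$. Thus (b) holds.

Assertions (c) and (d) follow from (b) by Theorem 8.1 and Lemma 8.3, and each of them implies (a). The last statement follows from Theorem 3.2. □

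## 9 Examples and questions

By Corollary 4.3, every nonempty closed set is the solution set of a function of class $C^{1,1}$ with quadratic growth. So the geometric condition in Theorem 8.4 is a real restriction.

**Example.** If $S$ is closed and convex, then $d_S^2\in\mathcal P(X)$. By Lemma 8.3 with $Z_0=\{0\}$, any $f\in C^{1,1}(X)$ with quadratic growth and a convex solution set has a lifting in $\mathcal P(X\times\mathbb{R})$. This covers the function $x^2+6\sin^2x$ of the introduction.

**Example.** A compact arc in $\mathbb{R}^n$ is linearly contractible if and only if it has *bounded turning*: the subarc between any two points $a,b$ has diameter at most $C\|a-b\|$. The von Koch curve $S\subset\mathbb{R}^2$ has this property. Hence there exists $F\in\mathcal P(\ell_2)$ whose minimizers form an arc with no rectifiable subarc. There also exists $F\in\mathcal P(\mathbb{R}^5)$ whose solution set is isometric to $S\times\mathbb{R}$, of Hausdorff dimension $1+\log4/\log3$. By [16] the latter function cannot be of class $C^2$.

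**Example.** A compact contractible polyhedron $S\subset\mathbb{R}^n$ is a Lipschitzian retract of a closed neighborhood. Since $S$ is an absolute retract, this retraction extends continuously to $\mathbb{R}^n$, and the extension satisfies condition (b) of Theorem 3.2. Thus $S$ is isometric to the solution set of a member of $\mathcal P(\ell_2)$. The same holds for all bi-Lipschitzian images of $S$ in Euclidean spaces. In the smooth finite dimensional setting of [3], by contrast, a compact solution set is a single point.

**Example.** The polynomial $(x_2-x_1^2)^2$ satisfies (1), but its gradient is not globally Lipschitzian. This cannot be repaired by changing the function or by adding variables. Indeed, the points $(\pm t,t^2)$ are at distance $2t$, while the arc of the parabola joining them has diameter at least $t^2$. So no member of $\mathcal P$, on any Hilbert space, has a solution set isometric to a parabola, and no function with this solution set has a lifting in $\mathcal P$. The cusp $\{(t^2,t^3):|t|\le1\}$ is a compact example of the same obstruction.

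**Example.** The additional variables in Theorem 8.1 cannot all be removed. If $f\in\mathcal P(\mathbb{R}^3)$ has a compact solution set $S$, the flow of $\nabla f$ pushes any loop of $\mathbb{R}^3\setminus S$ outside a ball containing $S$. Hence $\mathbb{R}^3\setminus S$ is simply connected. The complement of the wild arc of Fox and Artin [6, Example 1.1] is not simply connected. Yet this arc can be drawn so that it is locally polygonal away from its ends and self-similar near each end, and it then has bounded turning.

Two questions remain open. We do not know whether every linearly contractible subset of $\mathbb{R}^n$ is itself, without the factor $\mathbb{R}$, isometric to the solution set of a member of $\mathcal P(\mathbb{R}^N)$ for some finite $N$. Also, every solution set of a member of $\mathcal P$ is a retract of a Hilbert space, and we do not know whether every compact absolute retract is homeomorphic to such a solution set.
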